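\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\SS{\mathbb{S}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cB{\mathcal{B}}
\def\cV{\mathcal{V}}
\def\cY{\mathcal{Y}}
\def\id{\mathrm{id}}
\def\HS{\mathrm{HS}}
\def\TV{d_{\mathrm{TV}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diff}{Diff}

\numberwithin{equation}{section}

\title[Sensitivity of DPPs on spheres]{Sensitivity of determinantal point processes \\ on spheres to small deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The spherical ensemble on $\SS^2$ and the harmonic ensemble on $\SS^d$ are rotation invariant analogues of the Circular Unitary Ensemble. For $d\ge2$, we determine which sequences of diffeomorphisms, taken from a $C^\infty$-compact set, leave these $N$-point processes asymptotically invariant in total variation. For the harmonic ensemble, the condition is that the $H^{1/2}$-distance to the isometries be $o(N^{-1/2-1/(2d)})$, even when the maps preserve volume. On $\SS^2$, a smooth area-preserving flow that is not a rotation becomes visible at times of order $N^{-1/2}$ in the spherical ensemble, but already at times of order $N^{-3/4}$ in the harmonic ensemble.
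\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The $N$ eigenvalues of the Circular Unitary Ensemble (CUE) have joint density proportional to
\[
\prod_{1\le j<k\le N}|x_j-x_k|^2 \qquad (x_j\in\SS^1).
\]
Their law is invariant under isometries of the circle. Every other diffeomorphism changes the density of points. Since smooth linear statistics $\sum_j f(x_j)$ have bounded variance, a smooth change of relative size $1/N$ can already be noticed in one sample.

Katori and Shirai \cite{KS} compare two determinantal point processes (DPPs) which extend CUE to higher dimensions. The \textit{spherical ensemble} $\zeta_N$ has the density above with $x_j\in\SS^2$, and its scaling limit is the Ginibre process. The \textit{harmonic ensemble} $\xi_n$ is associated with the polynomials of degree at most $n$ on $\SS^d$. It has $N\asymp n^d$ points, and its scaling limit has a Bessel kernel. Smooth linear statistics have variance $O(1)$ for $\zeta_N$ \cite{RV}, while the variance can be of order $n^{d-1}$ for $\xi_n$ \cite{BMOC}. In this sense the spherical ensemble is the stiffer of the two.

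For $d\ge2$ there are deformations with no counterpart on the circle, namely volume-preserving maps that are not isometries. An example is the twist of $\SS^2$ which turns the circle at height $x_3$ through the angle $tx_3$. Such maps preserve the law of independent uniform points, and the mean of every linear statistic of $\zeta_N$ and $\xi_n$. How small a deformation of this kind can be seen in one sample?

We answer this question for both ensembles, and for general smooth deformations. The main result (Theorem~\ref{thm:main}) says that if $d\ge2$ and the diffeomorphisms $\phi_n$ stay in a $C^\infty$-compact set, then
\[
\TV(\phi_n\xi_n,\xi_n)\to0
\quad\Longleftrightarrow\quad
\min_{R\in O(d+1)}\|\phi_n-R\|_{H^{1/2}}=o(n^{-(d+1)/2}),
\]
where $\TV$ is the total variation distance between the laws. Theorem~\ref{thm:spherical} gives the criterion for $\zeta_N$. To compare them, let $v$ be a smooth vector field on $\SS^2$ which does not generate rotations, and run its flow for a time $t_N\to0$. The total variation distance tends to zero if and only if $t_N$ is of smaller order than the following scale.
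\[
\begin{array}{l|cc}
 & \dv v\not\equiv0 & \dv v\equiv0\\ \hline
\text{spherical ensemble} & N^{-1} & N^{-1/2}\\
\text{harmonic ensemble} & N^{-3/4} & N^{-3/4}
\end{array}
\]
The first column is what the known variances suggest. In the second column the ranking is reversed. The harmonic ensemble reacts to a twist as early as to a compression, and well below the usual statistical scale $N^{-1/2}$. Above the threshold we prove that its total variation distance stays away from zero; we do not prove that it tends to one.

Quasi-invariance of DPPs under diffeomorphisms has been studied in \cite{CD,Buf,BQ}, and upper bounds for distances between determinantal densities are given in \cite{Bar}. The difficulty here is the lower bound, since distant kernels may define the same DPP (see the discussion in \cite{Ols}). We obtain it from the fact that the harmonic ensemble has a real wave function, together with the group structure of the deformations.

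Section 2 sets up the problem and treats the spherical ensemble. Section 3 collects estimates for vector fields and diffeomorphisms of $\SS^d$. Section 4 studies the action of a flow on the harmonic ensemble. Section 5 proves the main theorem, and a version for short-time flows on closed Riemannian manifolds.

\section{Deformations of two determinantal point processes on $\SS^2$}\label{sec:S2}

\subsection{Point processes and diffeomorphisms}

Throughout, $d\ge2$ and $\mu$ is the uniform probability measure on $\SS^d$. Let $P$ be the orthogonal projection of $L^2(\mu)$ onto a space with orthonormal basis $e_1,\dots,e_N$, and let $K$ be its kernel. The associated DPP has correlation functions $\rho_m=\det(K(x_i,x_j))_{i,j=1}^m$ and joint density $|\psi|^2$, where
\begin{equation}
\psi(x_1,\dots,x_N)=\frac1{\sqrt{N!}}\det(e_i(x_j))_{i,j=1}^N .
\label{eq:slater}
\end{equation}

Let $\Diff(\SS^d)$ be the group of smooth diffeomorphisms with the $C^\infty$ topology. We write $j_\phi>0$ for the absolute value of the Jacobian of $\phi$, and $\phi\xi$ for the image of a point process $\xi$. If $\xi$ has density $|\psi|^2$, then $\phi^{-1}\xi$ is the DPP with kernel $j_\phi(x)^{1/2}K(\phi x,\phi y)j_\phi(y)^{1/2}$ and density $|U_\phi\psi|^2$. Here $U_\phi$ is the unitary operator
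\[
U_\phi\psi(x_1,\dots,x_N)=\psi(\phi x_1,\dots,\phi x_N)\prod_{i}j_\phi(x_i)^{1/2}.
\]
We normalize $\TV$ to be at most $1$ and put $D_\xi(\phi)=\TV(\phi\xi,\xi)$. Applying one bijection to both processes preserves $\TV$, so
\begin{equation}
D_\xi(\phi^{-1})=D_\xi(\phi),\qquad D_\xi(\phi\chi)\le D_\xi(\phi)+D_\xi(\chi).
\label{eq:subadd}
\end{equation}
For the two ensembles $D_\xi$ vanishes on $O(d+1)$.

For functions with values in $\R$ or $\R^{d+1}$, let $\|F\|_s=\|(1-\Delta)^{s/2}F\|_{L^2(\mu)}$, with $\Delta$ acting on each component. Regarding $\phi$ as a map into $\R^{d+1}$, we define
\[
\delta_s(\phi)=\min_{R\in O(d+1)}\|\phi-R\|_s .
\]
This is continuous in $\phi$ and unchanged by composition with isometries on either side. Since $\langle\phi,R\rangle_s=(1+d)^s\langle\phi,R\rangle_0$, one $R$ attains the minimum for all $s$.

The letter $\cB$ always denotes a compact subset of $\Diff(\SS^d)$. Unless otherwise stated, positive constants $c,C$ depend only on $d$ and $\cB$. If $\phi\in\cB$ and $R$ is optimal, then $u=R^{-1}\phi-\id$ is bounded in every Sobolev norm. Interpolation and Sobolev embedding give
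\begin{equation}
\|u\|_{C^j}\le C_{j,\eta}\,\delta_{1/2}(\phi)^{1-\eta}\qquad(j\ge0,\ 0<\eta<1).
\label{eq:interp}
\end{equation}

Let $\nu$ be the uniform probability measure on the unit tangent bundle $\{(x,\omega):|x|=|\omega|=1,\ x\cdot\omega=0\}$. It is invariant under the geodesic flow
\[
G_\theta(x,\omega)=(x\cos\theta+\omega\sin\theta,\ -x\sin\theta+\omega\cos\theta).
\]
We write $M_\theta[F]=\int F(x,x\cos\theta+\omega\sin\theta)\,d\nu$ for the mean of $F(x,y)$ over pairs at distance $\theta$. Then $\iint F\,d\mu\,d\mu$ is a constant multiple of $\int_0^\pi M_\theta[F]\sin^{d-1}\theta\,d\theta$. Integrating the derivative of $g$ along geodesics, we get
\begin{equation}
M_\theta\Big[\frac{|g(x)-g(y)|^2}{|x-y|^2}\Big]\le C\|g\|_1^2\qquad(0<\theta\le\pi).
\label{eq:diffquot}
\end{equation}

Finally, suppose that the means of a statistic $T$ under two densities $p,\tilde p$ differ by $\beta$, and that both variances are at most $V$. Then
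\begin{equation}
\TV\ge\frac{\beta^2}{\beta^2+4V}.
\label{eq:moments}
\end{equation}
Indeed, if $m$ is the midpoint of the means, the Cauchy--Schwarz inequality gives $\beta^2\le\int(T-m)^2(p+\tilde p)\int|p-\tilde p|$.

\subsection{Spherical ensemble}

The spherical ensemble $\zeta_N$ is a DPP whose kernel with respect to $\mu$ satisfies
\[
|K(x,y)|^2=N^2k(x,y),\qquad k=(1-s)^{N-1},\qquad s=|x-y|^2/4
\]
(see \cite{Kri,KS}). For fixed $x$, the variable $s$ is uniform on $[0,1]$ under $\mu(dy)$.

\begin{thm}\label{thm:spherical}
Let $\cB\subset\Diff(\SS^2)$ be compact, let $\phi_N\in\cB$, and put
\[
\Lambda_N=N\|j_{\phi_N}-1\|_{-1}+\sqrt N\,\delta_1(\phi_N).
\]
Then $D_{\zeta_N}(\phi_N)\to0$ if and only if $\Lambda_N\to0$, and $D_{\zeta_N}(\phi_N)\to1$ if and only if $\Lambda_N\to\infty$.
\end{thm}

\begin{proof}
Write $\phi=\phi_N$, $j=j_\phi$, $\delta_1=\delta_1(\phi)$, $D=D_{\zeta_N}(\phi)$, $p=N\|j-1\|_{-1}$ and $q=\sqrt N\delta_1$. After composing with an isometry, we have $\phi=\id+u$ with $\|u\|_1=\delta_1$. We compare $\zeta_N$ with $\phi^{-1}\zeta_N$. Set
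\[
h(x,y)=\frac{|\phi x-\phi y|^2}{|x-y|^2}-1
=\frac{2(u(x)-u(y))\cdot(x-y)+|u(x)-u(y)|^2}{|x-y|^2}.
\]
We have $c\le1+h\le C$, and $M_\theta[h^2]\le C\delta_1^2$ by \eqref{eq:diffquot}.

\textit{Upper bound.} Put $\ell=\frac12\log(1+h)$. Since $\rho_2=N^2(1-k)$, the relative entropy of $\zeta_N$ with respect to $\phi^{-1}\zeta_N$ is
\[
\mathcal E=-N^2\iint\ell+N^2\iint k\ell-N\int\log j .
\]
The kernel $-\log|x-y|$ acts on spherical harmonics of degree $m\ge1$ as multiplication by $1/(2m(m+1))$. Hence $-\iint\ell$, which is the logarithmic energy of $\phi_*\mu-\mu$, is at most $C\|\phi_*\mu-\mu\|_{-1}^2$. As $\int g\,d(\phi_*\mu-\mu)=\int(g\circ\phi)(1-j)\,d\mu$, the first term is at most $Cp^2$.

For the second term, note that $u\cdot x=-|u|^2/2$ and that
\[
M_\theta[(u(x)-u(y))\cdot(x-y)]=2(1-\cos\theta)\int u\cdot x\,d\mu\le0.
\]
Thus $M_\theta[\ell]\le\frac12M_\theta[h]\le C\delta_1^2$, and the second term is at most $Cq^2$. The third term equals $N\int(j-1-\log j)\le CN\|j-1\|_0^2\le Cq^2$. The Bretagnolle--Huber inequality $D^2\le1-e^{-\mathcal E}$ now gives
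\begin{equation}
D^2\le1-e^{-C\Lambda_N^2}.
\label{eq:sphupper}
\end{equation}

\textit{Linear statistics.} By \eqref{eq:diffquot}, the variance of $\sum_i g(x_i)$ under $\zeta_N$ is
\[
\frac{N^2}2\iint(g(x)-g(y))^2k\le C\|g\|_1^2 .
\]
Replacing $g$ by $g\circ\phi^{-1}$ gives the same bound under $\phi^{-1}\zeta_N$. The means differ by $N\int g(j-1)\,d\mu$. Optimizing over $g$ in \eqref{eq:moments}, we get
\begin{equation}
D\ge p^2/(p^2+C).
\label{eq:sphlinear}
\end{equation}

\textit{Pair statistics.} Fix $A\ge1$. We claim that, for $N$ large in terms of $A$ and $\cB$,
\begin{equation}
D\ge q^2/(q^2+C)\qquad\text{if } p\le A\text{ and }q\ge1/A .
\label{eq:sphpair}
\end{equation}
Let $f(x,y)=k(x,y)-k(\phi x,\phi y)$ and $T=\sum_{i\ne l}f(x_i,x_l)$. By the mean value theorem, $|f|\le C|h|e^{-cNs}$ everywhere, and $|f|\ge c|h|$ when $1\le Ns\le2$. Put
\[
\beta_0=N^2\iint f^2,\qquad F(x)=N\int|f(x,y)|\,\mu(dy).
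\]
The upper bound on $|f|$ gives $\beta_0\le Cq^2$ and, by the Cauchy--Schwarz inequality, $\|F\|_0\le C\delta_1$.

For $y=x\cos\theta+\omega\sin\theta$ we have $h=|d\phi_x(\omega)|^2-1+O(\theta\|u\|_{C^2})$. By \eqref{eq:interp} and the Korn inequality in Lemma~\ref{lem:rigid}(ii) below,
\[
M_\theta[h^2]^{1/2}\ge c\delta_1-CN^{-1/2}\delta_1^{1/2}\qquad(1\le Ns\le2).
\]
The last term is negligible because $\delta_1\ge1/(A\sqrt N)$. Therefore $\beta_0\ge cq^2$.

The two-point function of $\phi^{-1}\zeta_N$ is $N^2(1-k(\phi x,\phi y))j(x)j(y)$. So the two means of $T$ differ by $\beta_0+O(N\|F\|_0\|j-1\|_0)$. Interpolation between $H^{-1}$ and $H^3$ gives $\|j-1\|_0\le C(A/N)^{3/4}$. Hence the difference is at least $cq^2$ for large $N$.

For either process, the variance of $T$ is
\begin{align*}
&2\int f^2\rho_2+4\int f(x,y)f(x,z)\rho_3(x,y,z)\\
&\qquad+\int f(x,y)f(z,w)\big\{\rho_4(x,y,z,w)-\rho_2(x,y)\rho_2(z,w)\big\}.
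\end{align*}
Both kernels are bounded by $CNe^{-cN|x-y|^2}$. Each term in the expansion of the braces has a factor joining $\{x,y\}$ to $\{z,w\}$. Thus the variance is at most
\[
C\beta_0+CN\|F\|_0^2+CN^2\iint F(x)F(z)e^{-cN|x-z|^2}\le Cq^2,
\]
and \eqref{eq:moments} proves \eqref{eq:sphpair}. Both equivalences follow from \eqref{eq:sphupper}--\eqref{eq:sphpair} by passing to subsequences on which $p$ and $q$ converge in $[0,\infty]$.
\end{proof}

\begin{rem}
The role of $H^1$ for linear statistics of $\zeta_N$ is due to Rider and Vir\'ag \cite{RV}. The first-order change of the logarithmic interaction under a non-conformal map is known in the theory of Coulomb gases as the anisotropy \cite{LebS}.
\end{rem}

\subsection{Harmonic ensemble}

Let $\cY_m$ be the space of spherical harmonics of degree $m$ on $\SS^d$. The harmonic ensemble $\xi_n$ is the DPP of the projection $P_n$ onto $\bigoplus_{m\le n}\cY_m$. For $d=2$ it has $N=(n+1)^2$ points.

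We denote the flow of a smooth vector field $v$ by $e^{tv}$. The \textit{Killing fields} are those of the form $x\mapsto Zx$ with $Z$ skew-symmetric. They form the tangent space of $O(d+1)$ at the identity, and $e^{tv}=\id+tv+O(t^2)$. So if $v$ is not Killing, then $\delta_s(e^{tv})\asymp|t|$ as $t\to0$. The Jacobian of $e^{tv}$ is $1+t\dv v+O(t^2)$, and it equals $1$ if $\dv v\equiv0$. Theorem~\ref{thm:spherical} therefore gives the first row of the table in Section~\ref{sec:intro}. The second row is the following.

\begin{thm}\label{thm:S2}
Let $v$ be a smooth vector field on $\SS^2$ which is not Killing, and let $t_n\to0$. Then $D_{\xi_n}(e^{t_nv})\to0$ if and only if $t_n=o(n^{-3/2})$.
\end{thm}

This is a special case of Theorem~\ref{thm:main}.

\section{Vector fields and diffeomorphisms on $\SS^d$}\label{sec:geometry}

Let $\cV$ be the space of smooth vector fields that are $L^2$-orthogonal to all Killing fields. The components of a Killing field lie in $\cY_1$, so the orthogonality then holds in every $H^s$.

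For a vector field $v$, put $f_v(x,\omega)=v(x)\cdot\omega$. Let $X$ be the generator of $G_\theta$, a skew-adjoint operator on $L^2(\nu)$. Then $Xf_v=\omega\cdot\partial_\omega v$, which vanishes identically exactly when $v$ is Killing. The next lemma is Korn's inequality for $s=1$; see \cite{SM} for fractional versions in $\R^d$.

\begin{lmm}\label{lem:korn}
Let $0\le s\le2$. Then $\||X|^sf_v\|_{L^2(\nu)}\le C_s\|v\|_s$ for every smooth vector field $v$, and $\||X|^sf_v\|_{L^2(\nu)}\ge c_s\|v\|_s$ for $v\in\cV$.
\end{lmm}

\begin{proof}
The upper bound is clear for $s=0,2$ and all $\R^{d+1}$-valued $v$. It follows for the other $s$ by interpolation.

Define a self-adjoint second order operator $B$ on vector fields by $\langle Bv,w\rangle_0=\int(Xf_v)(Xf_w)\,d\nu$. Its principal symbol at a covector $p\ne0$ is the positive definite form $z\mapsto\int(\omega\cdot p)^2(\omega\cdot z)^2d\omega$. So $B$ is elliptic, and its kernel consists of the Killing fields. Hence $\|v\|_s\le C_s\|Bv\|_{s-2}$ on $\cV$. On the other hand,
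\[
|\langle Bv,w\rangle_0|\le\||X|^sf_v\|\,\||X|^{2-s}f_w\|\le C_s\||X|^sf_v\|\,\|w\|_{2-s},
\]
which means that $\|Bv\|_{s-2}\le C_s\||X|^sf_v\|$.
\end{proof}

From now on we write $\delta=\delta_{1/2}$. We say that a family of maps $r$ is $O_*(\delta^p)$ if $\|r\|_{C^j}\le C_{j,\eta}\delta^{p-\eta}$ for all $j\ge0$ and $0<\eta<1$. Suppose that $v,w$ are vector fields of size $O_*(\delta)$, and that $\phi=\id+v+O_*(\delta^2)$ and $\chi=\id+w+O_*(\delta^2)$. For small $\delta$, Taylor's formula gives
\begin{equation}
\begin{gathered}
\phi\chi=\id+v+w+O_*(\delta^2),\qquad \phi^{-1}=\id-v+O_*(\delta^2),\\
e^v=\id+v+O_*(\delta^2).
\end{gathered}
\label{eq:taylor}
\end{equation}

\begin{lmm}\label{lem:chart}
Let $\phi\in\cB$ with $\delta=\delta(\phi)$ sufficiently small. There are $R\in O(d+1)$ and $v\in\cV$ such that
\[
R^{-1}\phi=\id+v+O_*(\delta^2),\qquad v=O_*(\delta),\qquad \|v\|_{1/2}=\delta+O(\delta^{3/2}).
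\]
Moreover, $\phi=Re^v\chi$ with $\chi=\id+O_*(\delta^2)$.
\end{lmm}

\begin{proof}
Take $R$ optimal and $u=R^{-1}\phi-\id$. Then $u=O_*(\delta)$ by \eqref{eq:interp}, and $u$ is orthogonal to the Killing fields by minimality. Its tangential part $v=u-(u\cdot x)x=u+\frac12|u|^2x$ thus belongs to $\cV$ and has the stated properties. The last assertion follows from \eqref{eq:taylor}.
\end{proof}

\begin{lmm}\label{lem:rigid}
For all $\phi\in\cB$,
\begin{itemize}
\item[(i)] $\max_{R\in SO(d+1)}\delta(\phi R\phi^{-1})\ge c\,\delta(\phi)$;
\item[(ii)] $\big\||d\phi_x(\omega)|^2-1\big\|_{L^2(\nu)}\ge c\,\delta_1(\phi)$.
\end{itemize}
\end{lmm}

\begin{proof}
Both left-hand sides are continuous in $\phi$ and vanish only at isometries. To see this in (i), suppose that $\phi\,SO(d+1)\phi^{-1}\subset O(d+1)$. Then the pullback of the round metric by $\phi$ is $SO(d+1)$-invariant. It is therefore a constant multiple of the round metric, and the constant is $1$ by comparison of volumes.

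By compactness we may thus assume that $\delta=\delta(\phi)$ is small. After composing with an isometry, $\phi=\id+v+O_*(\delta^2)$ as in Lemma~\ref{lem:chart}.

(i) Put $w=v-Rv(R^{-1}\cdot)\in\cV$. By \eqref{eq:taylor}, $\phi R\phi^{-1}R^{-1}=\id+w+O_*(\delta^2)$. An isometry closest to this map is within $O(\delta)$ of the identity, so it has the form $\id+Z+O(\delta^2)$ with $Z$ Killing. Since $w\perp Z$,
\[
\delta(\phi R\phi^{-1})\ge\|w\|_{1/2}-C\delta^{3/2}.
\]
The Haar average of $Rv(R^{-1}\cdot)$ is an invariant vector field, and hence is zero because $d\ge2$. So the average of $\|w\|_{1/2}^2$ is $2\|v\|_{1/2}^2$, which proves (i).

(ii) We have $|d\phi_x(\omega)|^2-1=2Xf_v+O(\delta^{3/2})$ and $\delta\le\delta_1(\phi)\le\|v\|_1+C\delta^{3/2}$. Now apply Lemma~\ref{lem:korn} with $s=1$.
\end{proof}

\section{Flows acting on harmonic ensembles}\label{sec:flows}

We begin with an inequality whose constants do not depend on the number of points. Consider a closed Riemannian manifold with its normalized volume. Let $\xi$ be the DPP of a projection $P$ whose range has a finite orthonormal basis of smooth \emph{real} functions. For a smooth vector field $v$, the operator $L_v=v\cdot\nabla+\frac12\dv v$ is real and skew-symmetric. Define
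\begin{align*}
\sigma(v)&=\|(1-P)L_vP\|_{\HS},\\
\kappa(v)&=\|(1-P)L_v^2P\|_{\HS}+2\sigma(v)\|L_vP\|,
\end{align*}
where $\|\cdot\|_{\HS}$ and $\|\cdot\|$ are the Hilbert--Schmidt and operator norms. Note that $\sigma(tv)=|t|\sigma(v)$ and $\kappa(tv)=t^2\kappa(v)$.

\begin{prp}\label{prp:real}
{\rm(i)} If $\phi_t$ is a smooth path of diffeomorphisms with $\phi_0=\id$ and $\partial_t\phi_t=v_t\circ\phi_t$, then $D_\xi(\phi_1)\le\int_0^1\sigma(v_t)\,dt$.

{\rm(ii)} Let $b\ge0$. If $\kappa(v)\le b\,\sigma(v)^2$ and $\sigma(v)\le1/(2b+6)$, then
\[
\frac{\sigma(v)}{64(b+3)}\le D_\xi(e^v)\le\sigma(v).
\]
\end{prp}

\begin{proof}
Let $\psi$ be the real function \eqref{eq:slater}. For a one-particle operator $T$, let $\widehat T$ be the sum of its actions on the $N$ variables. Thus $\widehat T\psi$ is the sum of the $N$ determinants in which one $e_i$ is replaced by $Te_i$. By orthogonality of such determinants,
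\begin{equation}
\widehat T\psi=\tr(PTP)\,\psi+\psi',\qquad \psi'\perp\psi,\quad\|\psi'\|=\|(1-P)TP\|_{\HS}.
\label{eq:onebody}
\end{equation}
Write $L=L_v$, $\sigma=\sigma(v)$ and $A=(1-P)LP$. Since $\tr(PLP)=0$, we have $\widehat L\psi=\widehat A\psi$ and $\|\widehat L\psi\|=\sigma$.

(i) We have $\partial_tU_{\phi_t}\psi=U_{\phi_t}\widehat{L_{v_t}}\psi$, and $D_\xi(\phi_1)\le\|U_{\phi_1}\psi-\psi\|$ by the Cauchy--Schwarz inequality. This gives (i), and the upper bound in (ii).

(ii) We may assume that $\sigma>0$. First we estimate
\[
\widehat L^2\psi=\widehat L\widehat A\psi=\widehat A^2\psi+\widehat{[L,A]}\psi .
\]
Choose the $e_i$ so that the $Ae_i$ are orthogonal. As $A^2=0$, we get
\[
\|\widehat A^2\psi\|^2=4\sum_{i<j}\|Ae_i\|^2\|Ae_j\|^2\le2\sigma^4.
\]
Also $P[L,A]P=-A^*A$ and $(1-P)[L,A]P=(1-P)L^2P-2ALP$. Hence \eqref{eq:onebody} gives
\[
\|\widehat L^2\psi\|\le3\sigma^2+\kappa(v)\le\sigma/2 .
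\]
Put $\psi_\pm=U_{e^{\pm v}}\psi$. Taylor's formula for the unitary group $U_{e^{tv}}$ shows that $\|\psi_\pm-(\psi\pm\widehat L\psi)\|\le\sigma/4$. This group commutes with taking absolute values, so the two numbers $\big\||\psi_\pm|-|\psi|\big\|$ are equal. Call their common value $H$.

For real numbers $\alpha,\beta$, one has $\max(|\alpha+\beta|,|\alpha-\beta|)=|\alpha|+|\beta|$. Applying this pointwise to $\psi$ and $\widehat L\psi$, we obtain
\[
\sigma^2\le\sum_\pm\big\||\psi\pm\widehat L\psi|-|\psi|\big\|^2\le2(H+\sigma/4)^2 .
\]
Therefore $D_\xi(e^v)\ge H^2/2\ge\sigma^2/16$.

Finally, take an integer $m\ge1$ with $1/(4b+12)\le m\sigma\le1/(2b+6)$. The field $mv$ also satisfies the hypotheses. By \eqref{eq:subadd},
\[
D_\xi(e^v)\ge\frac1mD_\xi(e^{mv})\ge\frac{m\sigma^2}{16}\ge\frac{\sigma}{64(b+3)}.\qedhere
\]
\end{proof}

\begin{rem}
Part (i) is the usual comparison with the distance between wave functions (cf.\ \cite{Bar}). It is also known that, for real wave functions, measuring the positions attains the quantum Fisher information (cf.\ \cite{BC,MM}); a relation between Fisher information and Hellinger separation for a fixed measurement is studied in \cite{YXZ}. Fisher information at one parameter value does not bound total variation from below, as it may come from a small neighborhood of $\{\psi=0\}$. The symmetry between $v$ and $-v$ is what overcomes this in (ii).
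\end{rem}

We now return to $\SS^d$ with $P=P_n$, $n\ge1$, and write $\sigma_n,\kappa_n$ for $\sigma,\kappa$. Put
\[
a_n=n^{(d+1)/2}.
\]
In the rest of this section, constants depend only on $d$.

\begin{lmm}\label{lem:kappa}
For every smooth vector field $v$, we have $\kappa_n(v)\le Cn\,a_n\|v\|_{C^3}^2$.
\end{lmm}

\begin{proof}
For multiplication by a real function $g$,
\[
\|(1-P_n)gP_n\|_{\HS}^2=\frac12\iint(g(x)-g(y))^2K(x,y)^2 .
\]
Comparing with the same formula for the coordinate functions, we bound this by $C\|g\|_{C^1}^2\sum_i\|(1-P_n)x_iP_n\|_{\HS}^2$. Multiplication by $x_i$ raises the degree by at most one, and $\sum_ix_i^2=1$. So the sum is at most $\dim\cY_n\le Cn^{d-1}$.

The operators $Z_{ij}=x_i\partial_j-x_j\partial_i$ commute with $P_n$ and satisfy $\|Z_{ij}P_n\|\le n$. Moreover,
\[
L_v=\sum_{i<j}(x_iv_j-x_jv_i)Z_{ij}+\tfrac12\dv v .
\]
Thus, for $m=1,2$, the operator $L_v^m$ is a sum of boundedly many terms $gW$, where $W$ is a product of at most $m$ of the $Z_{ij}$ and $\|g\|_{C^1}\le C\|v\|_{C^3}^m$. It follows that $\|(1-P_n)L_v^mP_n\|_{\HS}\le Cn^{m+(d-1)/2}\|v\|_{C^3}^m$ and $\|L_vP_n\|\le Cn\|v\|_{C^3}$.
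\end{proof}

To find the exact order of $\sigma_n$, we use the formula
\[
K(x,y)=k_n(\theta):=N\,\frac{P_n^{(d/2,d/2-1)}(\cos\theta)}{P_n^{(d/2,d/2-1)}(1)},\qquad x\cdot y=\cos\theta,
\]
in which $P_n^{(\alpha,\beta)}$ is the Jacobi polynomial \cite{BMOC,KS}. Here $N\asymp n^d$, and the denominator is of order $n^{d/2}$. We need the following classical estimates.

\begin{lmm}[Theorems 7.32.2 and 8.21.13 in \cite{Sz}]\label{lem:jacobi}
The functions
\[
g_n(\theta)=\sqrt{\pi n}\,\Big(\sin\frac\theta2\Big)^{\frac{d+3}2}\Big(\cos\frac\theta2\Big)^{\frac{d+1}2}P_{n-1}^{(d/2+1,d/2)}(\cos\theta)
\]
are uniformly bounded on $[0,\pi]$. With $\gamma=-(d+3)\pi/4$,
\[
g_n(\theta)=\cos\big((n+d/2)\theta+\gamma\big)+O\big((n\sin\theta)^{-1}\big)
\]
uniformly for $1/n\le\theta\le\pi-1/n$.
\end{lmm}

\begin{prp}\label{prp:sigma}
For $v\in\cV$,
\[
c\|v\|_{1/2}-Cn^{-1/2}\|v\|_1\le\frac{\sigma_n(v)}{a_n}\le C\|v\|_{1/2}+Cn^{-1/2}\|v\|_1 .
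\]
The upper bound holds for every smooth vector field.
\end{prp}

\begin{proof}
We have $2\sigma_n(v)^2=\|[L_v,P_n]\|_{\HS}^2$. The kernel of the commutator is
\[
E(x,y)+\tfrac12\big(\dv v(x)+\dv v(y)\big)K(x,y),
\]
where $E=(v(x)\cdot\nabla_x+v(y)\cdot\nabla_y)K$. Since $\int K(x,y)^2\mu(dy)=N$, the second summand has $L^2$-norm at most $\sqrt N\|\dv v\|_0\le Ca_nn^{-1/2}\|v\|_1$.

For $y=x\cos\theta+\omega\sin\theta$ with $0<\theta<\pi$, the first variation of geodesic distance gives
\[
E(x,y)=k_n'(\theta)\,(f_v\circ G_\theta-f_v)(x,\omega).
\]
The geodesic flow has period $2\pi$. So there is an orthogonal decomposition $f_v=\sum_{m\in\Z}f_m$ with $f_m\circ G_\theta=e^{\sqrt{-1}m\theta}f_m$. The derivative of $P_n^{(d/2,d/2-1)}$ is $\frac{n+d}2P_{n-1}^{(d/2+1,d/2)}$, whence
\[
k_n'(\theta)^2\sin^{d-1}\theta\asymp a_n^2\,\frac{g_n(\theta)^2}{\sin^2(\theta/2)}
\]
uniformly in $n$ and $\theta$. Consequently
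\[
\iint E^2\asymp a_n^2\sum_mw_n(m)\|f_m\|^2,\qquad
w_n(m)=\int_0^\pi g_n(\theta)^2\frac{\sin^2(m\theta/2)}{\sin^2(\theta/2)}\,d\theta .
\]

The quotient of sines has integral $\pi|m|$, so $w_n(m)\le C|m|$. For $1\le|m|\le n$, this quotient is at least $cm^2$ on $[1/|m|,2/|m|]$. By Lemma~\ref{lem:jacobi}, the integral of $g_n^2$ over that interval is $1/(2|m|)+O(1/n)$. Hence $w_n(m)\ge c|m|$ for $|m|\le\epsilon n$, with some $\epsilon=\epsilon(d)>0$. The remaining frequencies satisfy
\[
\sum_{|m|>\epsilon n}|m|\,\|f_m\|^2\le\frac{\|Xf_v\|^2}{\epsilon n}\le\frac Cn\|v\|_1^2 .
\]
Since $\sum_m|m|\,\|f_m\|^2=\||X|^{1/2}f_v\|^2$, both bounds follow from Lemma~\ref{lem:korn}.
\end{proof}

\section{Sensitivity of harmonic ensembles on $\SS^d$}\label{sec:main}

We can now pass from flows to general diffeomorphisms.

\begin{thm}\label{thm:main}
Let $d\ge2$, and let $\cB\subset\Diff(\SS^d)$ be compact in the $C^\infty$ topology. There are $c,C>0$ and $n_0$ such that, for all $n\ge n_0$ and $\phi\in\cB$,
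\[
c\min\{1,\tau\}-\frac1n\le\TV(\phi\xi_n,\xi_n)\le C\tau+\frac1n,
\qquad \tau=n^{(d+1)/2}\delta_{1/2}(\phi).
\]
In particular, for $\phi_n\in\cB$, we have $\TV(\phi_n\xi_n,\xi_n)\to0$ if and only if $\delta_{1/2}(\phi_n)=o(n^{-(d+1)/2})$.
\end{thm}

\begin{proof}
Write $D=D_{\xi_n}$ and $\delta=\delta(\phi)$. We first record a rough bound. If $\chi=\id+u$ is sufficiently $C^1$-close to the identity, then $(\id+tu)/|\id+tu|$, $0\le t\le1$, is a path of diffeomorphisms. Its velocity fields have $C^1$-norm at most $C\|u\|_{C^1}$. Propositions~\ref{prp:real}(i) and \ref{prp:sigma} give
\begin{equation}
D(\chi)\le Ca_n\|\chi-\id\|_{C^1}.
\label{eq:rough}
\end{equation}

\textit{Case 1: $\delta<n^{-d-4}$.} By \eqref{eq:interp} and \eqref{eq:rough}, $D(\phi)\le Ca_n\delta^{1/2}\le Cn^{-3/2}$. Also $\tau\le1/n$. So both inequalities hold for large $n$.

\textit{Case 2: $\delta\ge n^{-d-4}$ and $\tau\le\tau_0$,} where $\tau_0\le1$ is chosen below. Write $\phi=Re^v\chi$ as in Lemma~\ref{lem:chart}. Taking $\eta=1/(16d+64)$ in the estimate $v=O_*(\delta)$, we have for large $n$
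\[
\delta/2\le\|v\|_{1/2}\le2\delta,\qquad\|v\|_{C^3}\le n^{1/8}\delta .
\]
Proposition~\ref{prp:sigma} and Lemma~\ref{lem:kappa} then yield, again for large $n$,
\[
c_1\tau\le\sigma_n(v)\le C_1\tau,\qquad
\kappa_n(v)\le C_1n^{5/4}a_n^{-1}\tau^2\le C_1\tau^2,
\]
with $c_1,C_1$ depending only on $d$. Here we used $a_n\ge n^{3/2}$. Put $b=C_1/c_1^2$, and choose $\tau_0$ so that $C_1\tau_0\le1/(2b+6)$. Proposition~\ref{prp:real}(ii) gives $D(e^v)\asymp\tau$. By \eqref{eq:subadd} and \eqref{eq:rough},
\[
|D(\phi)-D(e^v)|\le D(\chi)\le Ca_n\delta^{3/2}\le Ca_n^{-1/2}\tau .
\]
Hence
\begin{equation}
c_2\tau\le D(\phi)\le C_2\tau
\label{eq:local}
\end{equation}
for $n\ge n_0(\cB)$. The constants $\tau_0,c_2,C_2$ depend only on $d$.

\textit{Case 3: $\tau>\tau_0$.} The upper bound is trivial. Let $c_3\le1$ be the constant in Lemma~\ref{lem:rigid}(i). The function $R\mapsto a_n\delta(\phi R\phi^{-1})$ is continuous on the connected group $SO(d+1)$. It vanishes at the identity, and its maximum is at least $c_3\tau_0$. So it takes the value $c_3\tau_0$ at some $R$.

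The maps $\phi R\phi^{-1}$, with $\phi\in\cB$ and $R\in SO(d+1)$, form a compact set. For large $n$ we may apply \eqref{eq:local} to this set. Since $D(R)=0$, \eqref{eq:subadd} gives
\[
2D(\phi)\ge D(\phi R\phi^{-1})\ge c_2c_3\tau_0 .\qedhere
\]
\end{proof}

Rotation invariance was essential in Case 3. For a fixed flow and short times, the exponent does not depend on any symmetry.

\begin{prp}\label{prp:manifold}
Let $M$ be a closed connected Riemannian manifold of dimension $d\ge2$, and let $v$ be a smooth vector field whose flow does not consist of isometries. Let $\xi^\lambda$ be the DPP of the spectral projection $P=\mathbf 1_{[0,\lambda^2]}(-\Delta)$. There are $c,C,\tau_0,\lambda_0>0$, depending on $M$ and $v$, such that
\[
c|t|\lambda^{(d+1)/2}\le D_{\xi^\lambda}(e^{tv})\le C|t|\lambda^{(d+1)/2}
\]
whenever $\lambda\ge\lambda_0$ and $|t|\lambda^{(d+1)/2}\le\tau_0$.
\end{prp}

\begin{proof}
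Let $e_k$ be real orthonormal eigenfunctions of $\Lambda=\sqrt{-\Delta}$, with eigenvalues $\lambda_k$. We use two forms of Weyl's law \cite[Section 29.1]{Hor}. First, each interval $[r,r+1]$ contains $O((1+r)^{d-1})$ of the $\lambda_k$. Second, for a symmetric second order differential operator $T$ with principal symbol $t_2$,
\begin{equation}
\tr(PTP)=\frac{\lambda^{d+2}}{(2\pi)^d}\Big(\int_{|p|\le1}t_2(x,p)\,dx\,dp+o(1)\Big).
\label{eq:weyl}
\end{equation}
This follows from the version for operators of order zero by partial summation.

If $T$ is a differential operator of order $m$, then $[\Lambda,T]$ is a pseudodifferential operator of order $m$. So for $\lambda_k\le\lambda$ and $\lambda\ge1$,
\[
\|(1-P)Te_k\|^2\le\frac{\|Te_k\|^2+\|[\Lambda,T]e_k\|^2}{1+(\lambda-\lambda_k)^2}\le\frac{C_T\lambda^{2m}}{1+(\lambda-\lambda_k)^2}.
\]
Summing over $k$ gives $\|(1-P)TP\|_{\HS}\le C_T\lambda^{m+(d-1)/2}$. In particular, $\sigma(v)\le C\lambda^{(d+1)/2}$ and $\kappa(v)\le C\lambda^{(d+3)/2}$.

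The operator $B=[L_v,-\Delta]$ is symmetric and of order two. As $[PL_vP,PBP]$ has trace zero,
\[
|\tr(P[L_v,B]P)|\le2\sigma(v)\|(1-P)BP\|_{\HS}\le C\sigma(v)\lambda^{(d+3)/2}.
\]
The principal symbol of $[L_v,B]$ is $Y^2|p|^2$, where $Y$ is the Hamiltonian vector field of $v(x)\cdot p$. Since $Y$ preserves $dx\,dp$, the divergence theorem shows that $\int_{|p|\le1}Y^2|p|^2$ is a positive multiple of the integral of $(Y|p|^2)^2$ over $\{|p|=1\}$. This is positive, because the flow of $v$ does not preserve the metric.

By \eqref{eq:weyl}, $\sigma(v)\ge c\lambda^{(d+1)/2}$ for large $\lambda$. Hence $\kappa(v)\le C\sigma(v)^2$, and Proposition~\ref{prp:real}(ii) applies to $tv$.
\end{proof}

\begin{rem}
Bounds on $(1-P)TP$ of the above kind are familiar from Szeg\H{o} limit theorems \cite{LapS}, and $H^{1/2}$-norms along closed geodesics appear in the strong Szeg\H{o} theorem of Guillemin and Okikiolu \cite{GO}. The trace of $P[L_v,B]P$ is the second variation of the kinetic energy along the flow. Its positivity for divergence-free fields corresponds to the shear modulus of a collisionless Fermi gas \cite{CV}. Our results show that this stiffness can be seen in the positions of the particles alone.
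\end{rem}

\begin{rem}
If $n^{(d+1)/2}\delta_{1/2}(\phi_n)$ stays away from zero in Theorem~\ref{thm:main}, then one sample gives a test that beats guessing by a fixed margin. Any diverging number of independent samples therefore gives a test whose errors tend to zero. We leave open whether one sample suffices for this whenever $n^{(d+1)/2}\delta_{1/2}(\phi_n)\to\infty$.
\end{rem}

\end{document}
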